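\documentclass[12pt]{amsart}
\usepackage[all]{xy}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\ba}{{\mathbf a}}

\title[Rank minimization, matrix completion and tensor rank]
{A short proof that rank minimization, matrix completion and tensor rank are equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Derksen proved that rank minimization, low rank matrix completion and tensor rank
can be reduced to one another over every field. We give a short proof consisting
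of three explicit reductions. The main one takes rank minimization to matrix
completion in a single step. It rests on the argument which shows that a linear
map is scalar if every nonzero vector is an eigenvector.
\end{abstract}

\maketitle

\section{Introduction}

Fix an arbitrary field $\F$. This note is about five minimization problems over
$\F$. Matrices and tensors are given by their dimensions and the full list of
their entries.

\subsection*{Rank Minimization (RM)}
The input is a list $A,B_1,\dots,B_s\in\Mat_{n,m}(\F)$. The output is a vector
$\bx\in\F^s$ that minimizes the rank of
$$
M(\bx)=A+x_1B_1+\cdots+x_sB_s.
$$

\subsection*{Special Rank Minimization (1--RM)}
Restrict RM to inputs in which every $B_k$ has rank $1$.

\subsection*{Low Rank Matrix Completion (LRMC)}
The input is a matrix with some entries missing. The output is a choice of values
for these entries that minimizes the rank.

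\subsection*{Tensor Rank (TR)}
The input is a tensor $T\in\F^{n_1}\otimes\cdots\otimes\F^{n_d}$. The output is a
shortest expression of $T$ as a sum of pure tensors $a_1\otimes\cdots\otimes a_d$.
Its length is denoted by $\rank T$.

\subsection*{Order 3 Tensor Rank (3--TR)}
Restrict TR to inputs with $d=3$.

\medskip

A \emph{reduction} turns an instance of one problem into a single instance of
another, whose minimum is larger by a known integer. It also turns every optimal
solution of the new instance into an optimal solution of the old one. Both
procedures must take polynomially many steps, where a field operation or a test
for zero counts as one step. Reductions can be composed, and they apply equally to
the decision versions of the problems. Our aim is a simple proof of the following
result.

\begin{theorem}[Derksen \cite{Derksen}]\label{thm:main}
Over every field, each of {\rm RM}, {\rm 1--RM}, {\rm LRMC}, {\rm TR} and
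{\rm 3--TR} reduces to each of the others.
\end{theorem}

The main obstacle is that a variable of RM may occur in many entries, while the
missing entries of a matrix are chosen independently. Derksen overcomes it in two
stages. First he splits each $B_k$ into matrices of rank $1$, gives each summand
its own copy of $x_k$, and attaches a block for every pair of copies. Row and
column operations and an induction on $s$ then give a reduction to 1--RM. Next he
passes from 1--RM to LRMC by bordering the matrix repeatedly. For TR he builds a
recursive array of padded flattenings and analyzes it by a double induction.

Later work gives a second route to the decision versions, through systems of
polynomial equations. Buss, Frandsen and Shallit \cite{BFS} had already encoded
such systems in RM. Shitov \cite{Shitov} encodes them in completion problems of
rank $3$, simulating addition and multiplication by configurations of vectors.
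Schaefer and \v{S}tefankovi\v{c} \cite{SS} bring them into a special quadratic
normal form and encode that in 1--RM. Both papers then pass to 3--TR by the
construction of \cite{Derksen0}. They also contain results that we do not address,
such as hardness at a fixed rank, tensor rank over integral domains, and
universality.

We view a matrix as a homogeneous linear system, so that minimizing the rank means
maximizing the dimension of the solution space. In \S\ref{RMtoLRMC} this leads
from RM straight to LRMC. We keep Derksen's idea of comparing the copies of a
variable in pairs. The new point is that the copies that matter are forced to agree
as soon as the solution space has dimension at least $2$, and that one zero column
disposes of the smaller dimensions. No rank factorization, induction or simulation
of arithmetic is needed. The linear algebra is a finite form of the textbook proof
that an operator is scalar if all nonzero vectors are eigenvectors. See \cite{BS}
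for the related theory of locally linearly dependent operators.

The other two steps use familiar ideas. The reduction in \S\ref{LRMCto3TR} is
Derksen's \cite{Derksen0}, and we verify it by the standard exchange argument for
slices of rank $1$ (see \cite{HK,Hastad}). In \S\ref{TRtoRM} we replace the padded
flattenings by the usual linearization of a product, with new unknowns for the
partial products (compare \cite{Valiant,BFS}). None of the cited results is used
in the proofs.

In the diagram below, a single arrow is the inclusion of a special case and a
double arrow is a reduction proved in the indicated section. There is a directed
path from each problem to every other, so these three reductions prove
Theorem~\ref{thm:main}.
$$
\xymatrix@C=3pc{
 & \mbox{1--RM}\ar[dl] & \\
\mbox{RM}\ar@{=>}[rr]^{\mbox{\small\S\ref{RMtoLRMC}}} & &
\mbox{LRMC}\ar[ul]\ar@{=>}[d]^{\mbox{\small\S\ref{LRMCto3TR}}}\\
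\mbox{TR}\ar@{=>}[u]^{\mbox{\small\S\ref{TRtoRM}}} & & \mbox{3--TR}\ar[ll]
}
$$

\section{Reduction from {\bf RM} to {\bf LRMC}}\label{RMtoLRMC}

Let $M(\bx)=A+x_1B_1+\cdots+x_sB_s$. Appending a zero column to each of
$A,B_1,\dots,B_s$ does not change $\rank M(\bx)$. We do this and let $n\times m$
be the new size. Then
\begin{equation}\label{eq:pad}
\dim\ker M(\bx)\geq 1\qquad\mbox{for all $\bx\in\F^s$.}
\end{equation}

Put $h=\binom m2$. Let $P$ be the $h\times m$ matrix that sends $u\in\F^m$ to the
list of all sums $u_i+u_j$ with $i<j$. For $1\leq k\leq s$, take diagonal matrices
$$
Y_k=\diag\big(y_i^{(k)}\mid 1\leq i\leq m\big),\qquad
Z_k=\diag\big(z_{i,j}^{(k)}\mid 1\leq i<j\leq m\big)
$$
whose diagonal entries are distinct new variables. We think of
$$
\by_i=\big(y_i^{(1)},\dots,y_i^{(s)}\big)\qquad\mbox{and}\qquad
\bz_{i,j}=\big(z_{i,j}^{(1)},\dots,z_{i,j}^{(s)}\big)
$$
as copies of $\bx$. Consider the following linear system in the unknowns
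$u\in\F^m$, $w\in\F^h$ and $v_1,\dots,v_s\in\F^m$:
\begin{equation}\label{eq:system}
Au+\sum_{k=1}^sB_kv_k=0,\qquad Pu=w,\qquad Y_ku=v_k,\qquad Z_kw=Pv_k
\qquad(1\leq k\leq s).
\end{equation}
Its coefficient matrix is
$$
J(\by,\bz)=\left(\begin{array}{cc|ccc}
A & 0 & B_1 & \cdots & B_s\\
P & -I_h & 0 & \cdots & 0\\ \hline
Y_1 & 0 & -I_m & & \\
0 & Z_1 & -P & & \\
\vdots & \vdots & & \ddots & \\
Y_s & 0 & & & -I_m\\
0 & Z_s & & & -P
\end{array}\right),
$$
where blank blocks are zero. It has $n+h+s(m+h)$ rows and $m+c$ columns, where
$c=h+sm$. Every variable occupies exactly one entry, so minimizing
$\rank J(\by,\bz)$ is an instance of LRMC.

\begin{theorem}\label{thm:RM}
For all values of $\by$ and $\bz$ there is an $\bx\in\{\by_1,\dots,\by_m\}$ with
$$
\rank J(\by,\bz)\geq c+\rank M(\bx).
$$
Equality holds when all $\by_i$ and $\bz_{i,j}$ are equal to $\bx$. Consequently
$$
\min_{\by,\bz}\rank J(\by,\bz)=c+\min_{\bx}\rank M(\bx).
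$$
\end{theorem}

\begin{proof}
Substitute $w=Pu$ and $v_k=Y_ku$ into the other equations of (\ref{eq:system}).
This identifies $\ker J(\by,\bz)$ with the space $K$ of all $u\in\F^m$ such that
\begin{align}
Au+\sum_{k=1}^sB_kY_ku&=0,\label{eq:main}\\
u_i(\by_i-\bz_{i,j})+u_j(\by_j-\bz_{i,j})&=0\qquad(1\leq i<j\leq m).\label{eq:pair}
\end{align}
Thus $\rank J(\by,\bz)=c+m-\dim K$. If all $\by_i$ and $\bz_{i,j}$ equal $\bx$,
then $K=\ker M(\bx)$, which gives the equality. In general we must find
$\bx\in\{\by_1,\dots,\by_m\}$ with $\dim K\leq\dim\ker M(\bx)$. If $\dim K\leq1$,
any choice works by (\ref{eq:pad}).

Let $\dim K\geq2$, and regard the coordinates $u_1,\dots,u_m$ as linear forms on
$K$. By (\ref{eq:pair}),
\begin{equation}\label{eq:key}
\mbox{if $u_i$ and $u_j$ are linearly independent, then $\by_i=\by_j$,}
\end{equation}
because both vectors equal $\bz_{i,j}$. The coordinates span the dual space of
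$K$, so two of them, say $u_p$ and $u_q$, are independent. Put $\bx=\by_p=\by_q$.
A nonzero form $u_i$ is independent of at least one of $u_p,u_q$, so $\by_i=\bx$
by (\ref{eq:key}). Hence, for each $i$, either $u_i$ vanishes on $K$ or
$\by_i=\bx$. Therefore $Y_ku=x_ku$ for all $u\in K$ and all $k$, and
(\ref{eq:main}) gives $K\subseteq\ker M(\bx)$.
\end{proof}

Given an optimal completion, we compute the ranks of $M(\by_1),\dots,M(\by_m)$ and
choose a $\by_i$ that gives the smallest. By Theorem~\ref{thm:RM}, it solves the
RM instance.

\begin{example}\label{ex:sqrt}
Start from the $2\times2$ matrix with rows $(x,2)$ and $(1,x)$. With the zero
column added,
$$
M(x)=\begin{pmatrix}x&2&0\\1&x&0\end{pmatrix},
$$
so $s=1$, $m=h=3$ and $c=6$. The partially filled matrix is
$$
J=\left(\begin{array}{ccc|ccc|ccc}
0&2&0&0&0&0&1&0&0\\
1&0&0&0&0&0&0&1&0\\ \hline
1&1&0&-1&0&0&0&0&0\\
1&0&1&0&-1&0&0&0&0\\
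0&1&1&0&0&-1&0&0&0\\ \hline
?&0&0&0&0&0&-1&0&0\\
0&?&0&0&0&0&0&-1&0\\
0&0&?&0&0&0&0&0&-1\\ \hline
0&0&0&?&0&0&-1&-1&0\\
0&0&0&0&?&0&-1&0&-1\\
0&0&0&0&0&?&0&-1&-1
\end{array}\right).
$$
Its minimal rank over $\Q$ is $6+2=8$. Over $\R$ the minimum drops to $6+1=7$,
which we reach by putting $\sqrt2$ in every gap.
\end{example}

\begin{remark}
The zero column cannot be omitted. Without it, the values $y_1=1$, $y_2=2$,
$z_{1,2}=0$ in Example~\ref{ex:sqrt} would give $(2,-1)^t\in K$, although the
$2\times2$ matrix is invertible for every $x\in\Q$.
\end{remark}

\section{Reduction from {\bf LRMC} to {\bf 3--TR}}\label{LRMCto3TR}

Take an $n\times m$ matrix with $s$ missing entries. Let $A$ be obtained by
filling the gaps with zeros, and let $E_k$ have a $1$ in the $k$-th gap and zeros
elsewhere. The completions are the matrices $M(\bx)=A+\sum_kx_kE_k$. We regard
matrices as elements of $\F^n\otimes\F^m$ and write $e_0,\dots,e_s$ for the
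standard basis of $\F^{s+1}$. Following \cite{Derksen0}, put
$$
T=A\otimes e_0+\sum_{k=1}^sE_k\otimes e_k\ \in\ \F^n\otimes\F^m\otimes\F^{s+1}.
$$

\begin{theorem}[Derksen \cite{Derksen0}]
The rank of $T$ is $s+\min_{\bx}\rank M(\bx)$.
\end{theorem}

\begin{proof}
For every $\bx$, the identity
$$
T=M(\bx)\otimes e_0+\sum_{k=1}^sE_k\otimes(e_k-x_ke_0)
$$
shows that $\rank T\leq s+\rank M(\bx)$.

Conversely, let $T=\sum_{j=1}^lR_j\otimes f_j$, where $l=\rank T$ and the matrices
$R_j$ have rank $1$. Taking coordinates in the last factor shows that
$A,E_1,\dots,E_s$ lie in the span $W$ of $R_1,\dots,R_l$. The $E_k$ are linearly
independent, so we can extend them to a basis of $W$ by at most $l-s$ of the
$R_j$. Expand $A$ in this basis and let $-x_k$ be the coefficient of $E_k$. Then
$M(\bx)$ is a linear combination of at most $l-s$ of the $R_j$, so
$s+\rank M(\bx)\leq l$.
\end{proof}

The second half of the proof computes an optimal completion from a shortest
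decomposition of $T$ by Gaussian elimination.

\section{Reduction from {\bf TR} to {\bf RM}}\label{TRtoRM}

Let $T\in\F^{n_1}\otimes\cdots\otimes\F^{n_d}$. Put
$$
N=n_1n_2\cdots n_d,\qquad D=n_1+n_1n_2+\cdots+n_1n_2\cdots n_d\leq dN.
$$
Expanding $T$ in the standard basis gives $\rank T\leq N$. The variables $\ba$ of
our RM instance are the entries of vectors $a_{j,i}\in\F^{n_i}$, for
$1\leq j\leq N$ and $1\leq i\leq d$. We abbreviate
$T_j=a_{j,1}\otimes\cdots\otimes a_{j,d}$.

For each $r$ with $0\leq r\leq N$, we test whether $T_1+\cdots+T_r=T$ by a linear
system. Its unknowns are a scalar $t$ and the entries of tensors
$U_{j,i}\in\F^{n_1}\otimes\cdots\otimes\F^{n_i}$, for $1\leq j\leq r$ and
$1\leq i\leq d$. Its equations are
\begin{gather}
t\,a_{j,1}=U_{j,1},\qquad U_{j,i-1}\otimes a_{j,i}=U_{j,i}
\qquad(1\leq j\leq r,\ 2\leq i\leq d),\label{eq:chain}\\
t\,T=U_{1,d}+\cdots+U_{r,d}.\label{eq:sum}
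\end{gather}
The coefficient matrix $L_r(\ba)$ has size $(rD+N)\times(rD+1)$, and each of its
entries is a constant or one of the variables $\ba$. So the block diagonal matrix
$$
L(\ba)=\diag\big(L_0(\ba),L_1(\ba),\dots,L_N(\ba)\big)
$$
is an instance of RM, with $O(dN^3)$ rows and columns.

\begin{theorem}
Let $l=\rank T$. Then
$$
\min_{\ba}\rank L(\ba)=D\binom{N+1}2+l,
$$
and $T=T_1+\cdots+T_l$ for every $\ba$ that attains the minimum.
\end{theorem}

\begin{proof}
The equations (\ref{eq:chain}) say exactly that
$U_{j,i}=t\,a_{j,1}\otimes\cdots\otimes a_{j,i}$ for all $j$ and $i$. Then
(\ref{eq:sum}) reads $t\,T=t\,(T_1+\cdots+T_r)$. So the kernel of $L_r(\ba)$ has
dimension $1$ if $T_1+\cdots+T_r=T$, and dimension $0$ otherwise. Adding the ranks
of the blocks gives
$$
\rank L(\ba)=D\binom{N+1}2+\#\{r\mid 0\leq r\leq N,\ T_1+\cdots+T_r\neq T\}.
$$
By the definition of $l$, the set on the right always contains $0,1,\dots,l-1$. It
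contains nothing else if $T_1+\cdots+T_l$ is a shortest decomposition of $T$ and
$a_{j,i}=0$ for $j>l$. This proves the formula. At any minimum the set must
therefore be $\{0,\dots,l-1\}$. In particular it omits $l$, that is,
$T_1+\cdots+T_l=T$.
\end{proof}

Given an optimal $\ba$, the first partial sum $T_1+\cdots+T_r$ that equals $T$ is
thus a shortest decomposition. This completes the proof of Theorem~\ref{thm:main}.

\begin{example}
Let $T\in\F^2\otimes\F^2\otimes\F^2$, written as a column of length $8$. In terms
of Kronecker products,
$$
L_1(\ba)=\begin{pmatrix}
a_{1,1}&-I_2&0&0\\
0&I_2\otimes a_{1,2}&-I_4&0\\
0&0&I_4\otimes a_{1,3}&-I_8\\
T&0&0&-I_8
\end{pmatrix}.
$$
This $22\times15$ matrix has rank $14$ if
$T=a_{1,1}\otimes a_{1,2}\otimes a_{1,3}$, and rank $15$ otherwise.
\end{example}

\begin{remark}
In all three reductions, every constant in the new instance is $0$, $\pm1$ or an
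entry of the old instance. So the constructions need no arithmetic in $\F$, and
the same instance works over every extension of $\F$. Solutions are recovered by
evaluating $M(\by_i)$ or $T_j$ and by Gaussian elimination. Over $\Q$ and over
finite fields, the reductions therefore also run in polynomial time on a Turing
machine.
\end{remark}

\end{document}
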